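# Learning Rate Annealing Recovers Exactly Two Thirds of the Gain from Regularization at Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakkiran (2020) showed that annealing the learning rate can improve generalization in linear regression. We ask how good a regularizer a learning rate schedule can be. We measure its gain in test loss over least squares, as a fraction of the gain of the best spectral filter.

For Gaussian inputs with any covariance and an isotropic signal, the best filter is ridge regression. We show that schedules fixed in advance can recover 2/3 of its gain at every noise level, and no more than 2/3 as the noise vanishes. In that limit, optimally stopped gradient flow recovers none of the gain, and an optimal schedule is proportional to 1, 1, 1/4, 1/4, 1/9, 1/9, …. The constant comes from a sharp inequality for polynomials with only real zeros.

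## 1 Introduction

A large initial learning rate can act as a regularizer even on a convex problem. In the two-dimensional example of Nakkiran (2020), gradient descent oscillates along the sharpest direction of the train loss while it fits the other direction. After annealing, its test loss is half that of gradient flow at the same train loss.

That example matches the step size exactly to a known curvature. Usually the curvatures are spread over a band, which one step size cannot match. A schedule has unboundedly many step sizes, so one might expect it to treat every curvature as desired. We show that it cannot, and find exactly how much is lost.

We add label noise, allow each method to stop wherever is best for it, and compare:

- **(A)** Gradient flow.
- **(B)** Gradient descent with any decreasing schedule, followed by gradient flow.
- **(C)** The best spectral filter, which may shrink each eigendirection by any function of its curvature.

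The *gain* of a method is its improvement in expected test loss over least squares. As the noise vanishes, the gain of (A) is negligible next to that of (C), while the gain of (B) is exactly two thirds of it.

**Our Contribution.** We prove this two-thirds law at fixed dimension and sample size, and give an explicit optimal schedule for Gaussian regression. The upper bound allows any number of steps of any size. It extends to heavy-ball momentum and, in high dimension, to schedules with few distinct rates chosen after seeing the inputs. We also find how large the learning rate must be to recover a positive fraction of the gain, and to recover the full two thirds.

**Organization.** Section 2 gives an example and states the results. Section 3 discusses their scope. Appendix A contains a more general theorem and all proofs.

### 1.1 Related Work

Li et al. (2019) proved a benefit of annealing in a non-convex model. The convex example of Nakkiran (2020) was extended to SGD by Wu et al. (2021) and to kernel methods by Beugnot et al. (2022). These works compare particular learning rates at matched train loss. The lower threshold in our Claim 2 is the one that Beugnot et al. use to separate small from large constant rates.

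Ali et al. (2019) showed that, for an isotropic signal, optimally stopped gradient flow has at most 1.2147 times the risk of optimal ridge. Wu et al. (2025) and Kim et al. (2026) give comparisons up to constant factors for general signals. Such bounds do not determine the fraction of the gain that is recovered. The closest work on general schedules is Sonthalia et al. (2024). They derive the filters of many schedules, including polynomial decay, and give conditions for early stopping to help. They also reproduce ridge using a separate learning rate for each eigenspace. We optimize over all scalar schedules. Bordelon and Mori (2026) optimize schedules for SGD, where gradient noise plays a role that is absent here.

In approximation theory, Korevaar and Loewner (1964) and Clunie and Kuijlaars (1994) showed that nonzero limits of real-rooted polynomials on an interval lie in the Laguerre–Pólya class. Bishop (2025) showed that every bounded function is nevertheless a weak-* limit of such polynomials, with an unavoidable loss in the sup norm. Our main lemma gives the sharp mean-square cost of this oscillation, which we have not found in the literature. Kristiansen (1974) proved a related sharp sup-norm inequality. Our constructions use the classical Bernstein–Szegő and Hermite–Biehler arguments, and are relatives of Chebyshev step sizes (Young, 1953).

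## 2 Convex Example

We observe $n$ samples $y=\langle\beta^*,\mathbf x\rangle+\xi$, where the noise is independent with mean zero and variance $\sigma^2$. Write
$$\Sigma=\mathbb E\,\mathbf x\mathbf x^T,\qquad \hat\Sigma=X^TX/n,\qquad \lambda=\sigma^2/n.$$
We minimize $\frac1{2n}\|X\beta-y\|^2$ from $\beta=0$. Let $\beta_{\rm LS}$ be the minimizer of least norm.

A *schedule* consists of learning rates $\eta_1\ge\eta_2\ge\dots\ge0$ with finite sum, followed by gradient flow for a time $t\ge0$. Except in Claim 3, it may depend on the distribution but not on the sample. Its output is
$$\beta_p=(I-p(\hat\Sigma))\beta_{\rm LS},\qquad p(x)=e^{-tx}\prod_k(1-\eta_kx).\tag{1}$$
The factors commute, so requiring the rates to decrease loses nothing. We identify a schedule with its function $p$. A general *filter* uses any measurable $p$ with $p(0)=1$.

Let $R(p)=\mathbb E\|\beta_p-\beta^*\|_\Sigma^2$ be the expected excess test loss, and let $R_{\rm LS}$ be that of least squares. The *efficiency* of $p$ is
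$$\mathrm{Eff}(p)=\frac{R_{\rm LS}-R(p)}{R_{\rm LS}-\min_{\text{filters }q}R(q)}.$$

As an example, take $n=3$ and $\beta^*=e_2\in\mathbb R^2$. Let $\mathbf x$ be $\sqrt{5u}\,e_1$ or $\sqrt u\,e_2$ with equal probability, where $u$ is uniform on $[1,2]$. Condition on the event, of probability $3/4$, that both directions are sampled. The curvature along $e_1$ lies in $[5/3,20/3]$, and the curvature along $e_2$ lies in $[1/3,4/3]$. The two directions contribute equally to $R_{\rm LS}$.

Direction $e_1$ carries only noise. At low noise, the best filter is therefore close to $0$ on the lower band and equal to $1$ on the upper band. Gradient flow cannot imitate this, because it fits the upper band first. A schedule can imitate it on average, by making $p$ oscillate like $A\cos^2$ on the upper band. The mean of $(1-A\cos^2)^2$ is $1-A+3A^2/8$, whose minimum is $1/3$, at $A=4/3$. Our main lemma shows that no other pattern of oscillation does better. The limits as $\sigma\to0$ are:

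| | Efficiency | $R/R_{\rm LS}$ |
|---|---|---|
| (A) Best gradient flow | $0$ | $1$ |
| (B) Best schedule | $2/3$ | $2/3$ |
| (C) Best filter | $1$ | $1/2$ |

The same efficiencies hold in the standard Gaussian model.

**Claim 1.** *Let $\mathbf x\sim N(0,\Sigma)$ in $\mathbb R^d$, with $\Sigma\succ0$ and $|n-d|\ge4$. Let $\beta^*$ be independent of the inputs and noise, with $\mathbb E\beta^*\beta^{*T}=I$. The best filter is ridge regression with penalty $\lambda$, and:*

1. *For every $\lambda>0$, the supremum of the efficiency over schedules is at least $2/3$.*
2. *As $\lambda\to0$, this supremum tends to $2/3$. The supremum over gradient flow alone tends to $0$.*
3. *As $\lambda\to0$, the efficiency of the following schedule tends to $2/3$:*
$$\eta_{2k-1}=\eta_{2k}=\frac{3}{4\pi^2\lambda k^2}\quad(k\ge1),\qquad t=0.$$

The schedule in part 3 does not depend on $\Sigma$ or $d$. Its first steps are very large, so we next ask how large they need to be.

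Take $\Sigma=I$, and let $n\to\infty$ with $\lambda$ and $d/n=c\in(0,1)$ fixed. The spectrum converges to the Marchenko–Pastur law on $[a,b]=[(1-\sqrt c)^2,(1+\sqrt c)^2]$. Let $E_\lambda(\bar\eta)$ be the supremum of the efficiency, computed with this limiting spectrum, over schedules with $\eta_1\le\bar\eta$.

**Claim 2.** *Fix $\bar\eta>0$. As $\lambda\to0$:*

1. *If $\bar\eta\le2/(a+b)$, then $E_\lambda(\bar\eta)\to0$.*
2. *If $2/(a+b)<\bar\eta<1/a$, then $0<\liminf E_\lambda(\bar\eta)\le\limsup E_\lambda(\bar\eta)<2/3$.*
3. *If $\bar\eta\ge1/a$, then $E_\lambda(\bar\eta)\to2/3$.*

In the same model, looking at the inputs does not remove the barrier unless the schedule uses a nearly linear number of different rates.

**Claim 3.** *Fix $\varepsilon>0$ and a sufficiently small $\lambda>0$. With probability tending to one as $n\to\infty$, every schedule with at most $n^{1-\varepsilon}$ distinct learning rates has efficiency at most $2/3+\varepsilon$, where efficiency is computed conditionally on $X$.*

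## 3 Discussion

**Implications.**

- Stable steps already recover a positive fraction of the gain, since the stability limit $2/b$ exceeds $2/(a+b)$. The benefit begins exactly above the constant rate that is best for optimization.
- Heavy-ball momentum does not help. With any nonnegative momentum schedule, its filter still has the form (1), as shown in Appendix A.1.
- Weight decay escapes the bound. So does iterate averaging, since a geometric average of the iterates gives ridge regression (Neu and Rosasco, 2018).

**Limitations.** In Claim 1 the available gain is of order $\lambda^2$, a lower-order part of the test loss. In the two-dimensional example it is a constant fraction of the excess loss. The upper bound concerns low noise: at high noise even the zero estimator has efficiency close to one.

The optimal schedules can have very large intermediate iterates, and we assume exact arithmetic. We do not treat stochastic gradients or learning rates that depend on the labels. The exact efficiency between the two thresholds of Claim 2 remains open.

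## Appendix A: Formal Statements

We prove a general form of the two-thirds law, Theorem 1, and then the three claims.

### A.1 Notation and Preliminaries

Assume either that $\beta^*$ is isotropic as in Claim 1, or that $\beta^*$ is fixed and $\Sigma$ commutes with $\hat\Sigma$, as in Nakkiran (2020). For $A\subset(0,\infty)$, let $\Pi_A$ be the corresponding spectral projection of $\hat\Sigma$. Assume there are nonzero integrable densities $s$ and $v$ with
$$\int_As=\mathbb E\|\Pi_A\beta^*\|^2_\Sigma,\qquad\int_Av=\mathbb E\operatorname{tr}(\Sigma\hat\Sigma^+\Pi_A).$$

We have $\beta_p-\beta^*=-p(\hat\Sigma)\beta^*+(I-p(\hat\Sigma))\hat\Sigma^+X^T\xi/n$. Under either assumption, cross terms between eigenspaces vanish in expectation. Hence
$$R(p)=R_0+\int p^2s+\lambda\int(1-p)^2v,$$
where $R_0$ comes from the kernel of $\hat\Sigma$. Least squares has $p=0$ on $(0,\infty)$.

Put $w=s+\lambda v$ and $r=\lambda v/w$, with $0/0=0$. The gain is
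$$G(p):=R_{\rm LS}-R(p)=\int(2pr-p^2)\,w.\tag{2}$$
So $r$ is the best filter, with gain $G^*=\int r^2w$. Define
$$d\nu_\lambda=r^2w\,dx/G^*,\qquad\psi(y)=\min\{(y-1)^2,1\}.$$
Then $\nu_\lambda$ is a probability measure, and
$$1-\mathrm{Eff}(p)=\frac1{G^*}\int(p-r)^2w\ \ge\ \int\psi(p/r)\,d\nu_\lambda.\tag{3}$$

For the limit $\lambda\to0$ we consider two cases.

- **(I)** $\int v^2/s<\infty$. Set $\kappa=\lambda$, $g=v/s$, and $d\nu\propto(v^2/s)\,dx$.
- **(II)** $\int_{\{s=0\}}v>0$. Set $\kappa=1$, $g=1$, and $d\nu\propto v\mathbf 1_{\{s=0\}}\,dx$.

In both cases $\nu$ is normalized to be a probability measure. Dominated convergence gives $\nu_\lambda\to\nu$ in total variation. Also $r/\kappa\to g\in(0,\infty)$ at $\nu$-almost every point.

**Theorem 1.** *For every $\lambda>0$, the supremum of $\mathrm{Eff}$ over schedules is at least $2/3$. In cases (I) and (II), this supremum tends to $2/3$ as $\lambda\to0$, and $\sup_t\mathrm{Eff}(e^{-tx})\to0$.*

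The example of Section 2 is in case (II), with $R_0=0$ and $\int_{\{s=0\}}v=\frac12\int v$. This gives its table.

**Momentum.** Heavy ball with rates $\eta_k>0$ and momenta $m_k\ge0$ has filters
$$p_{k+1}=(1+m_k-\eta_kx)p_k-m_kp_{k-1},\qquad p_{-1}=p_0=1.$$
The classical induction on this recurrence shows that $p_{k+1}/p_k$ has negative imaginary part when $\operatorname{Im}x>0$, and is at least $1$ when $x\le0$. So all zeros of $p_k$ are positive, and $p_k$ has the form (1).

### A.2 Main Lemma

**Lemma 1.** *Let $f=Mp$, where $M>0$ and $p$ is a schedule. For $B>0$ define*
$$\Lambda=\Lambda_B(f)=\max\Big\{\log M,\ \frac1B\int_0^B\big|\log|f|\big|\,dx\Big\}.$$
*Then every interval $I\subset[0,B]$ satisfies*
$$\int_I\psi(f)\,dx\ \ge\ \frac{|I|}3-7B\Lambda^{-1/4}.$$

*Proof.* We bound $\psi-1/3$ below by the real part of a Cauchy transform. After composing with $f$, real-rootedness makes all residues contribute with the same sign. Only boundary terms remain, and these are small when $\Lambda$ is large.

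By rescaling, take $B=1$. The polynomials $p_k=(1-tx/k)^k\prod_{j\le k}(1-\eta_jx)$ satisfy $p_k/p\to1$ uniformly on $[0,1]$. So we may assume that $f=M\prod_j(1-\eta_jx)$ is a polynomial. Take $I$ closed, and put
$$\Delta=\frac{|I|}3-\int_I\psi(f),\qquad N=\sum_j\min\{1,\eta_j^2\},\qquad E=\{x\in I:|f(x)-1|\le2/3\}.$$
Assume $\Delta>0$, since otherwise there is nothing to prove. As $\psi(f)>1/3$ on $I\setminus E$, we have $|E|\ge3\Delta$.

**The minorant.** For $u\in\mathbb C\setminus[0,4/3]$, let $q$ be the solution of $u=(1+q)^2/(3q)$ with $|q|<1$. Define
$$\Phi(u)=\tfrac29(q^2-2q),\qquad H=\operatorname{Re}\Phi.$$
The function $\Phi$ is analytic. Since $|\Phi|\le\frac23|q|$ and $|qu|\le4/3$,
$$|\Phi(u)|\le\min\{2/3,\ 1/|u|\}.\tag{4}$$

At $c=\frac23(1+\cos\theta)$ with $0<\theta<\pi$, the upper and lower boundary values of $q$ are $e^{-i\theta}$ and $e^{i\theta}$. So $H$ extends continuously to $\mathbb C$, and Cauchy's formula gives
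$$\Phi(u)=\int_0^{4/3}\frac{\omega(c)}{c-u}\,dc,\qquad\omega(c)=\frac4{9\pi}\sin\theta\,(1-\cos\theta)\ge0.\tag{5}$$

Direct expansion gives
$$(u-1)^2-\tfrac13=\tfrac19(q^2+q^{-2})-\tfrac29(q+q^{-1}).$$
This equals $H(u)$ on $[0,4/3]$. For other real $u$ we have $q\in(-1,1)$, and it exceeds $H(u)$ by $(1-q^2)(1-q)^2/(9q^2)\ge0$. Since also $H\le2/3$,
$$\psi(u)-\tfrac13\ge H(u)\qquad(u\in\mathbb R).\tag{6}$$

**The contour integral.** We show that
$$N\Delta^2\le196.\tag{7}$$
This is trivial if $N<2$, so assume $N\ge2$.

Let $0\le x_1<x_2\le1$, where neither point is a zero of $f$ or the mean of its zeros. Let $D$ be the rectangle $[x_1,x_2]+i[\epsilon,Y]$, with $0<\epsilon<Y$. If $f$ is real on a line, then its zeros are symmetric about that line. Hence $\operatorname{Im}f$ is a nonzero polynomial along each side of $D$. In particular, $f(\partial D)$ contains only finitely many real numbers.

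Take any $c>0$ outside this finite set. If $\zeta\in D$ and $f(\zeta)=c$, then
$$f'(\zeta)=c\sum_j\frac1{\zeta-1/\eta_j}$$
has negative imaginary part. The residue theorem therefore gives
$$\operatorname{Re}\oint_{\partial D}\frac{dz}{c-f(z)}=2\pi\sum_{\zeta\in D:\,f(\zeta)=c}\operatorname{Im}\frac1{f'(\zeta)}\ \ge\ 0.$$

Integrate this against $\omega(c)\,dc$. Fubini's theorem applies because
$$\int_0^{4/3}\frac{dc}{|c-f(z)|}=O\Big(1+\log^+\frac1{|\operatorname{Im}f(z)|}\Big)$$
is integrable on $\partial D$. By (5), we get $\operatorname{Re}\oint_{\partial D}\Phi(f(z))\,dz\ge0$.

Now let $\epsilon\to0$ and $Y\to\infty$. By (4), the top side vanishes, and
$$\int_{x_1}^{x_2}H(f)\,dx\ \ge\ -\sum_{k=1}^2\int_0^\infty\frac{dy}{|f(x_k+iy)|}.$$

For $x\in[0,1]$ we have $|1-\eta x|\le\max\{1,\eta\}$. Two applications of Bernoulli's inequality then give
$$\frac{|f(x+iy)|}{|f(x)|}\ge\prod_j\big(1+y^2\min\{1,\eta_j^2\}\big)^{1/2}\ge(1+y^2)^{N/2}\ge1+\frac{Ny^2}2.$$
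Consequently
$$\int_{x_1}^{x_2}H(f)\,dx\ge-\frac\pi{\sqrt{2N}}\Big(\frac1{|f(x_1)|}+\frac1{|f(x_2)|}\Big).$$
By continuity, this also holds when an endpoint is the mean of the zeros.

Take $x_1=\min E$ and $x_2=\max E$, where $f\ge1/3$. On the rest of $I$ we have $\psi(f)>1/3$. So (6) gives $\Delta\le6\pi/\sqrt{2N}\le14/\sqrt N$, which is (7).

**Bounding $\Lambda$.** If $\eta\le1/2$, then $|\log(1-\eta x)+\eta x|\le\eta^2$ on $[0,1]$. If $\eta>1/2$, write
$$\log|1-\eta x|=\log(2\eta)+\log\frac{|x-1/\eta|}2.$$
The first term is a positive constant. The second has $L^1[0,1]$ norm at most $1+\log4\le12\min\{1,\eta^2\}$. Summing over the factors, we obtain an affine function $\ell$ with
$$\ell(0)\ge\log M,\qquad\int_0^1\big|\log|f|-\ell\big|\le12N.$$
With $S=\max_{[0,1]}|\ell|$, it follows that $\Lambda\le S+12N$.

For $0<\delta<1$, an affine function satisfies $|\{x\in[0,1]:|\ell(x)|<\delta S\}|\le2\delta$. Take $\delta=|E|/4$. Since $|\log f|\le2$ on $E$,
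$$\frac{|E|^2S}8\le\int_E|\ell|\le2+12N.$$
Thus $9\Delta^2\Lambda\le|E|^2\Lambda\le16+108N$. Multiply by $\Delta^2\le1/9$ and apply (7). This gives $9\Delta^4\Lambda\le21170<9\cdot7^4$, which proves the lemma. ∎

We use Lemma 1 in the following form.

**Lemma 2.** *Let $p_\lambda$ be schedules along a sequence $\lambda\to0$. Assume (I), or assume (II) and $\mathrm{Eff}(p_\lambda)\ge0$. Then every Borel set $J$ satisfies*
$$\liminf\int_J\psi(p_\lambda/r)\,d\nu_\lambda\ge\nu(J)/3.$$

*Proof.* Put $f=p_\lambda/\kappa$. For fixed $c>0$ and fixed sufficiently large $B$, we claim that $\Lambda_B(f/c)\to\infty$. In case (I), this holds because $f(0)=1/\lambda$. In case (II), the bound $R(p_\lambda)\le R_{\rm LS}$ gives $\int f^2s\le\lambda\int v$. So $f\to0$ in measure on a subset of $[0,B]$ of positive measure, and the claim again follows.

Lemma 1 now gives $\liminf\int_I\psi(f/c)\ge|I|/3$ for every bounded interval $I\subset[0,\infty)$. Since $0\le\psi\le1$, approximation by step functions yields
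$$\liminf\int\psi(f/c)\,\varphi\ge\frac13\int\varphi\qquad\text{for all nonnegative }\varphi\in L^1(0,\infty).\tag{8}$$

The function $\psi$ is 2-Lipschitz and equals $1$ outside $[0,2]$. So $|\psi(\theta y)-\psi(y)|\le4(\theta-1)$ for all $\theta\ge1$ and all $y$. As $r/\kappa\to g$ and $\nu_\lambda\to\nu$, it therefore suffices to bound $\int_J\psi(f/g)\,d\nu$.

Split $J$ into the sets where $(1+\epsilon)^j\le g<(1+\epsilon)^{j+1}$, for $j\in\mathbb Z$. On each set, replacing $g$ by $(1+\epsilon)^j$ changes the integrand by at most $4\epsilon$. Apply (8) on each set, sum using Fatou's lemma, and let $\epsilon\to0$. ∎

### A.3 Constructing Schedules

An *envelope* is a function $F(x)=e^{-2x}A(x)$, where $A$ is a real polynomial that is positive on $[0,\infty)$ and has $A(0)=1$.

**Lemma 3.** *For every envelope $F$ and every $T>0$, there is a schedule with*
$$p_T(x)=F(x)\cos^2\big(T\sqrt x+\phi(x)\big)\qquad(x\ge0),$$
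*where $\phi$ is continuous and does not depend on $T$. For every integrable density $w$ on $(0,\infty)$, envelopes are dense among the nonnegative functions in $L^2(w)$.*

*Proof.* The even real polynomial $A(u^2)$ has no real zeros. Let $\zeta_j$ be its zeros in the upper half-plane, and put $h(u)=\prod_j(1-u/\zeta_j)$. By symmetry, $h(-u)=\prod_j(1-u/\bar\zeta_j)$. So $|h(u)|^2=A(u^2)$ for real $u$. Define
$$C_T(u)=\tfrac12\big(e^{iTu}h(u)+e^{-iTu}h(-u)\big).\tag{9}$$

When $\operatorname{Im}u>0$, the second term has strictly larger modulus than the first. As $C_T$ is even, all its zeros are real. So $C_T(\sqrt x)$ is an entire function of $x$ of order at most $1/2$, with positive zeros and value $1$ at $0$. By Hadamard's theorem it equals $\prod_k(1-\eta_kx)$, with $\sum_k\eta_k<\infty$.

Use each of these rates twice, and take $t=2$. Then $p_T(x)=e^{-2x}C_T(\sqrt x)^2$ has the stated form, with $\phi(x)=\arg h(\sqrt x)$.

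For density, first approximate the target in $L^2(w)$ by a continuous, compactly supported $U\ge0$ with $U(0)=1$. The functions $e^{-x}P(x)$, with $P$ a polynomial, are uniformly dense in $C_0[0,\infty)$. Indeed, a finite measure that annihilates them has a Laplace transform vanishing to all orders at $1$, and so is zero. Choose $e^{-x}P$ uniformly close to $\sqrt U$, and take $A=(P^2+\epsilon)/(P(0)^2+\epsilon)$ with $\epsilon>0$ small. ∎

### A.4 Proofs of Theorem 1 and Claim 1

*Proof of Theorem 1.*

**Annealed gradient descent.** The means of $\cos^2$ and $\cos^4$ are $1/2$ and $3/8$. By (2) and the Riemann–Lebesgue lemma in the variable $\sqrt x$,
$$\lim_{T\to\infty}G(p_T)=\int\big(Fr-\tfrac38F^2\big)w.$$
As $F\to\frac43r$ in $L^2(w)$, the right side tends to $\frac23G^*$. This proves the lower bound for every $\lambda$. The upper bound as $\lambda\to0$ follows from (3) and Lemma 2.

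**Gradient flow.** Letting $t\to\infty$ shows that the supremum is nonnegative. Consider any sequence $\lambda\to0$ and times $t_\lambda$ with nonnegative efficiency.

In case (I), pass to a subsequence with $t_\lambda/\log(1/\lambda)\to\tau\in[0,\infty]$. Then $e^{-t_\lambda x}/\lambda$ tends to $0$ or $\infty$ at every positive $x\ne1/\tau$. In case (II), the bound $\int e^{-2t_\lambda x}s\le\lambda\int v$ forces $t_\lambda\to\infty$.

In both cases $\psi(e^{-t_\lambda x}/r)\to1$ at $\nu$-almost every point. By (3), the efficiency tends to zero. ∎

*Proof of Claim 1.* The matrix $X$ has a density, and the eigenvalues of $\hat\Sigma$ are homogeneous of degree two in $X$. Integration in polar coordinates shows that the nonzero eigenvalues have densities. So $s$ exists, and isotropy gives $v=s/x$. Hence $r=\lambda/(x+\lambda)$, which is the ridge filter.

Next,
$$\int v^2/s=\int s/x^2\le\|\Sigma\|\,\mathbb E\operatorname{tr}\big((\hat\Sigma^+)^2\big)<\infty,$$
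because inverse Wishart matrices have second moments when $|n-d|\ge4$. By Cauchy–Schwarz, $v$ is also integrable. So we are in case (I), and Theorem 1 gives parts 1 and 2.

For part 3, Euler's product for the sine gives
$$p(x)=\frac{\sin^2u}{u^2}=\frac{4\lambda}{3x}\sin^2u,\qquad u=\sqrt{\frac{3x}{4\lambda}}.$$
Substituting in (2),
$$\frac{G(p)}{\lambda^2}=\int\frac s{x^2}\Big(\frac83\sin^2u-\frac{16}9\sin^4u-\frac43\,p\sin^2u\Big).$$
As $\lambda\to0$, the last term contributes nothing, since $0\le p\le1$ and $p\to0$ pointwise. By Riemann–Lebesgue, the other terms contribute $(\frac43-\frac23)\int s/x^2$. Finally, $G^*/\lambda^2\to\int s/x^2$. ∎

### A.5 Proof of Claim 2

Here $s$ is the Marchenko–Pastur density and $v=s/x$. We use only that (I) holds, and that $s$ and $v$ are positive almost everywhere on $[a,b]$ and zero elsewhere. Put $\rho=1/\bar\eta$.

**Upper bounds.** Suppose $\rho>a$. Take schedules $p$ with $\eta_1\le\bar\eta$ and nonnegative efficiency, and let $f=p/\lambda$. By (2), $\int f^2s\le2\int fv$. By Cauchy–Schwarz, $f$ is bounded in $L^2(s)$.

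The function $f$ is nonnegative and nonincreasing on $[0,\rho]$. Therefore $p(a')=O(\lambda)$ for each fixed $a'\in(a,\min\{\rho,b\})$.

Fix $x\in(a',2\rho-a')$. Then $|1-\eta x|<1-\eta a'$ for $0<\eta\le1/\rho$. So the ratio $\log|1-\eta x|/\log(1-\eta a')$, extended by $x/a'$ at $\eta=0$, is a continuous map from $[0,1/\rho]$ to $(1,\infty]$. Let $\theta>1$ be its minimum. Comparing the factors in (1) gives
$$|p(x)|\le p(a')^\theta=o(\lambda).$$

Since $a'$ can be arbitrarily close to $a$, we have $\psi(p/r)\to1$ at $\nu$-almost every point of $(a,2\rho-a)$. Apply Lemma 2 to the remaining set and use (3):
$$\limsup E_\lambda(\bar\eta)\le\tfrac23\,\nu\big([2\rho-a,\infty)\big).$$
This is less than $2/3$, and it is zero when $\rho\ge(a+b)/2$. Since $E_\lambda\ge0$, part 1 and the upper bound in part 2 follow.

**The lower bound in part 2.** We build a polynomial that stays near its maximum modulus on a fixed fraction of $[a,b]$, and then square it.

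By decreasing $\bar\eta$, assume $\max\{a,b/2\}<\rho<(a+b)/2$. Fix $b'\in(2\rho-a,b)$, and put $\vartheta=(\rho-a)/(b'-\rho)<1$. Chebyshev's growth bound gives a constant $C\ge1$ such that every polynomial $Q$ satisfies
$$\|Q\|_{[a,b]}\le C^{\deg Q}\|Q\|_{[b',b]}$$
in sup norm. Fix an integer $L\ge1$ with $\vartheta^LC^2\le1$.

For $K\ge L+1$ and $\tau\in[0,1/\rho]^{L+1}$, consider
$$P(x)=(1-x/\rho)^{LK}\,q(x)\prod_{j=1}^{L+1}(1-\tau_jx),\qquad\deg q\le K,\quad q(0)=1.$$
Choose $q$ to minimize $\|P\|_{[\rho,b]}$, and call the minimum $m=m_K(\tau)$. This minimum is continuous in $\tau$.

There are $K+1$ points of $[\rho,b]$ at which $|P|=m$ and $q$ alternates in sign. Otherwise, some $\tilde q$ of degree below $K$ would have the sign of $q$ at every extremal point, and $q-\epsilon x\tilde q$ would do better for small $\epsilon>0$. So $q$ has $K$ zeros in $(\rho,b)$, and $P$ is a schedule with rates at most $\bar\eta$.

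Apply the growth bound to $Q=P/(1-x/\rho)^{LK}$, which has degree at most $2K$. This gives $\|P\|_{[a,\rho]}\le(\vartheta^LC^2)^Km\le m$. Hence $\|P\|_{[a,b]}=m$.

Write $x=\frac{a+b}2+\frac{b-a}2\cos\alpha$, with $\alpha\in[0,\pi]$. Bernstein's inequality gives $|dP/d\alpha|\le(L+2)Km$. So each of the $K+1$ points lies in an $\alpha$-interval of length $1/(2(L+2)K)$ on which $|P|\ge m/2$. These intervals are separated by zeros of $P$, so their total length is at least $1/(2L+4)$. As $v>0$ almost everywhere, it follows that
$$\int P^2v\ge c_0m^2,$$
with $c_0>0$ independent of $K$ and $\tau$.

Every sufficiently small $m>0$ occurs as some $m_K(\tau)$. To see this, note first that $m_K(0)\le(b/\rho-1)^{LK}\to0$. Next, let $x_0$ be a zero of the optimal $q$ for $(K+1,0)$. The choice $\tau=(1/\rho,\dots,1/\rho,1/x_0)$ gives $m_K(\tau)\le m_{K+1}(0)$. Now apply the intermediate value theorem.

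Choose $m^2=\epsilon\lambda$ and $p=P^2$. By (2),
$$G(p)\ge\lambda^2\Big(2c_0\epsilon-\epsilon^2\int w\Big).$$
For a small fixed $\epsilon>0$, this is at least a fixed positive fraction of $G^*\sim\lambda^2\int v^2/s$.

**Part 3.** With $p_T$ from Lemma 3, put $p(x)=p_T(x-a)/p_T(-a)$. This is a schedule with rates $\eta_k/(1+a\eta_k)<1/a$.

By (9), $p_T(-a)=e^{2a}C_T(i\sqrt a)^2$ is continuous in $T$. It tends to infinity with $T$, because $h(-i\sqrt a)\ne0$. So for small $\lambda$ we can choose $T=T(\lambda)\to\infty$ with $p_T(-a)=1/\lambda$. Riemann–Lebesgue then gives
$$\frac{G(p)}{\lambda^2}\to\int_a^b\Big(F(x-a)\,v(x)-\tfrac38F(x-a)^2s(x)\Big)dx.$$
As $F(\cdot-a)\to\frac43v/s$ in $L^2(s)$, the right side tends to $\frac23\int v^2/s$. Theorem 1 supplies the matching upper bound. ∎

### A.6 Proof of Claim 3

Conditionally on $X$, inequality (3) holds with $r=\lambda/(x+\lambda)$ and with $\nu_\lambda$ replaced by the probability measure
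$$\hat\nu_\lambda\propto\sum_i\frac{\delta_{\gamma_i}}{\gamma_i(\gamma_i+\lambda)},$$
where the $\gamma_i$ are the eigenvalues of $\hat\Sigma$. Let $\nu_\lambda$ be its Marchenko–Pastur counterpart. By case (I) of Lemma 2, once $\lambda$ is small, every schedule satisfies
$$\int\psi(p/r)\,d\nu_\lambda\ge\tfrac13-\tfrac\varepsilon2.$$

We use eigenvalue rigidity (Pillai and Yin, 2014). For every $\delta>0$, with probability tending to one, the empirical distribution function of the $\gamma_i$ is uniformly within $n^{-1+\delta}$ of the Marchenko–Pastur distribution function, and all $\gamma_i$ lie in $[a/2,2b]$. Take $\delta=\varepsilon/2$. On this event, integration by parts shows that the distribution functions of $\hat\nu_\lambda$ and $\nu_\lambda$ differ by $O(n^{-1+\varepsilon/2})$.

Suppose $p$ has $K$ distinct positive rates. Then $p/r=e^{-tx}Q(x)$, where the polynomial $Q$ has $K+1$ distinct zeros. The derivative of $p/r$ vanishes only at zeros of $Q$ and at the at most $K+1$ solutions of $Q'/Q=t$. So $p/r$ is monotone on each of at most $2K+3$ intervals, and $\psi(p/r)$ has total variation at most $4K+6$.

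A second integration by parts gives, simultaneously for all such schedules,
$$\int\psi(p/r)\,d\hat\nu_\lambda\ge\tfrac13-\tfrac\varepsilon2-O\big((K+1)\,n^{-1+\varepsilon/2}\big).$$
The last term tends to zero when $K\le n^{1-\varepsilon}$, and the claim follows from (3). ∎
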